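# Column Order and the Worst-Case Accuracy of Warm-Started QR Refreshes for Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo-type optimizers must periodically refresh the eigenbasis of a damped Kronecker factor. Nam and Ahn (2026) use a full eigendecomposition for this, and argue from measurements that warm-started QR iterations behave like a cold start. We determine how far this claim can be pushed in the worst case, in exact arithmetic. Suppose the stale basis is reordered once, in the best possible way. Over all dimensions and all positive definite factors, the worst relative off-diagonal residual after $k\ge2$ QR steps is then exactly

$$\sqrt{1-\tfrac{\pi}{2k}\cot\tfrac{\pi}{2k}}\;\approx\;0.907/k,$$

and shifts do not lower this value. With $pk$ in place of $k$, the formula gives the error of the inverse $p$-th root under the best diagonal scaling. The optimal order is obtained non-constructively. The order used by SOAP is much worse: for tolerance $\tau\le1/10$ it needs $\Theta(m/\tau)$ steps on the worst $m\times m$ factor. A perturbed sort, costing $O(m^2)$ per step, needs only $O((1+\log\kappa)/\tau^2)$ steps at condition number $\kappa$.

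## 1 Introduction

Shampoo (Gupta et al., 2018) preconditions a matrix gradient by inverse roots of two Kronecker factors. These roots are expensive, so implementations reuse a stale eigenbasis and refresh it occasionally. A refresh can be a new eigendecomposition (EVD), or a few QR iterations started from the stale basis (Vyas et al., 2025; Eschenhagen et al., 2025).

The FOAM method of Nam and Ahn (2026) postpones refreshes by adaptive damping and then calls the EVD. Their Appendix I makes two points against residual-based QR refinement. First, the diagonalization residual differs from the inverse-root operator error that enters the update. Second, by the time a refresh is triggered, the stale basis is effectively a cold start. On saved ViT states, they report that 4 QR steps bring the median residual below $0.25$, and 8 steps bring it below $0.1$. Both cost more than an EVD.

This evidence leaves three questions open. Could better use of the stale basis, or shifts, reduce these counts? Can a warm start be much slower than they suggest? Does the conclusion persist for the operator error? We answer them in the worst case, without eigengap assumptions. The answers depend on the order of the columns of the stale basis.

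**Contributions.**

- We find the exact worst-case error of $k$ QR steps after one optimal reordering, for both error measures. The lower bound allows the order and the shifts to be chosen with full knowledge of the matrix (Theorem 5.1).
- We prove that sorting by Rayleigh quotients before each step, as SOAP does, takes $\Theta(m/\tau)$ steps in the worst case to reach residual $\tau\le1/10$. The hard factor has condition number at most $e$ and initial residual at most $7\tau$ (Theorem 5.2).
- We give a deterministic order rule whose step count depends only on $\tau$ and $\log\kappa$ (Theorem 6.1).

## 2 Related Work

**Refreshes in the Shampoo family.** SOAP takes one warm-started QR step per refresh (Vyas et al., 2025), after sorting the columns by Rayleigh quotient (see Smith, 2026, Eq. (2)). Eschenhagen et al. (2025) iterate until a residual test passes. They and Nam and Ahn (2026) study the resulting iteration counts empirically.

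**Convergence of QR.** Classical rates depend on eigenvalue ratios. Gap-free bounds for subspace iteration use a random start and have a logarithmic dependence on dimension (Halko et al., 2011; Musco and Musco, 2015). Deift and Trogdon (2017) analyze halting times on random matrices. Rank-revealing column orders (Hong and Pan, 1992) and the QLP decomposition (Stewart, 1999) show that pivoting helps QR expose a spectrum. We know of no earlier exact worst-case value for the residual under the best order.

**Tools.** We use stochastic domination of determinantal measures (Lyons, 2003) and the expected-projection identity of determinantal sampling (Mutný et al., 2020; Dereziński et al., 2020). Our step is to combine them across all regularization levels, which turns a QR refresh into a location problem with logistic noise. The lower bound ends with the classical flat-prior argument for such problems (Girshick and Savage, 1951). Monotonicity of partial traces is standard for the Toda flow (Tomei, 2015). Our slow example is a discrete version of the known Krawtchouk solution of that flow (Zhedanov, 1990).

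## 3 Preliminary

**Notation.** Let $A=L_t+\epsilon\mathbf I_m\succ0$ be the current damped left factor, $\kappa$ its condition number, and $\hat Q$ the stale orthogonal basis. The right factor is treated identically. We write $\operatorname{off}(B)$ for $B$ with its diagonal set to zero. For invertible $M$, $\operatorname{qr}(M)$ is the orthogonal factor in $M=QR$, where $R$ is upper triangular with positive diagonal. Permutation matrices are denoted by $\Pi$. All arithmetic is exact.

> **Algorithm 1: QR refresh with a modular order rule**
>
> Set $Q_0=\hat Q$. For $i=0,1,\dots$:
> 1. Choose $\Pi_i$ from $B_i=Q_i^\top AQ_i$.
> 2. Set $Q_{i+1}=\operatorname{qr}(AQ_i\Pi_i)$.

**Order rules.** The *plain* rule takes $\Pi_i=\mathbf I_m$. The *sorted* rule puts the diagonal of $B_i$ in decreasing order. If the basis is reordered only once, at the start, then $Q_k=\operatorname{qr}(A^k\hat Q\Pi_0)$. Using shifts replaces $A^k$ by $\phi(A)$ for a polynomial $\phi$ of degree $k$.

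## 4 Theoretical Objectives: Residual and Operator Error

For $s\ne0$ and orthogonal $Q$, define

$$\mathcal E_s(Q):=\frac{\|\operatorname{off}(Q^\top A^sQ)\|_F}{\|A^s\|_F}=\min_{D\text{ diagonal}}\frac{\|A^s-QDQ^\top\|_F}{\|A^s\|_F}.$$

**Objective 1: Diagonalization residual.** The quantity $\mathcal E_1$ is the criterion of Eschenhagen et al. (2025).

**Objective 2: Inverse-root operator error.** The quantity $\mathcal E_{-1/p}$ is the smallest relative error of a preconditioner that is diagonal in $Q$. It is the sine of the angle between $A^{-1/p}$ and a linear space of matrices. Its value is therefore unchanged if we normalize by the preconditioner in use, as FOAM does.

## 5 Refresh Error and Its Dependence on Column Order

### 5.1 Error Under the Best Order

For $0<|u|<1$, let

$$\gamma(u):=\sqrt{1-\tfrac{\pi u}{2}\cot\tfrac{\pi u}{2}}=\tfrac{\pi}{\sqrt{12}}|u|+O(|u|^3).$$

**Theorem 5.1 (Exact Refresh Error).** *Let $k\ge1$ be an integer and $0<|s|<k$.*

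*(a) For every $m$, $A\succ0$ and $\hat Q$, there are a random permutation $\Pi$ and a random positive diagonal matrix $D$ such that $Q=\operatorname{qr}(A^k\hat Q\Pi)$ satisfies*

$$\mathbb E\big[(QDQ^\top-A^s)^2\big]=\gamma(s/k)^2A^{2s}.\tag{1}$$

*In particular, some $\Pi$ gives $\mathcal E_s(Q)\le\gamma(s/k)$.*

*(b) For every $\eta>0$, there are $m$, $A\succ0$ and $\hat Q$ such that*

$$\mathcal E_s\big(\operatorname{qr}(\phi(A)\hat Q\Pi)\big)\ge\gamma(s/k)-\eta$$

*for every $\Pi$ and every real polynomial $\phi$ of degree at most $k$ with $\phi(A)$ invertible.*

The proof is in Appendix C.

**Origin of the formula.** We assign a random level to each column and sort by level. Each output column is a mixture of eigenvectors. On average, the level seen by an eigenvector with eigenvalue $\lambda$ is exactly $2k\log\lambda$ plus standard logistic noise. The value $\gamma(s/k)$ is the minimax relative error for estimating $\lambda^s$ from that observation.

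**The cold-start claim.** The hard bases in (b) are built from Haar-random matrices, which are cold starts. By (a), no stale basis is harder once it is well ordered. After one reordering, guaranteeing residual $0.25$ takes exactly 4 steps, since $\gamma(1/3)>0.25>\gamma(1/4)$. Guaranteeing residual $0.1$ takes exactly 10.

**The operator error is easier.** For $p=4$, a single step from any suitably ordered basis gives $\mathcal E_{-1/4}\le\gamma(1/4)<0.228$. This is below the tolerances $0.4$ and $0.75$ of FOAM's main configurations. Identity (1) also controls the one-sided update for every fixed gradient $G$:

$$\mathbb E\|(QDQ^\top-A^s)G\|_F^2=\gamma(s/k)^2\|A^sG\|_F^2.$$

At these tolerances, an argument against QR must therefore concern the cost of finding $\Pi$ and $D$.

### 5.2 Error Under the Orders Used in Practice

**Theorem 5.2 (Cost of Sorting).**

*(a) For every $m$, $A\succ0$, $\hat Q$ and $\tau\in(0,1)$, the sorted rule reaches $\mathcal E_1\le\tau$ within $2\lceil2m/\tau\rceil$ steps.*

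*(b) Let $m\ge2$, $0<|s|\le1$ and $0<\tau\le|s|/10$. There are $A$ with $\kappa\le e$ and $\hat Q$ with $\mathcal E_s(\hat Q)\le7\tau$ for which both the plain and the sorted rule satisfy*

$$\mathcal E_s(Q_k)>\tau\qquad\text{for all }0\le k\le\frac{|s|(m-1)}{14\tau}.$$

*When $m=2$, this holds for every order rule.*

The proof is in Appendix D.

**Warm starts can be much slower.** For these two rules, the claim of Nam and Ahn can be strengthened by a factor of order $m$. Reducing the residual by a factor of seven can take $\Omega(m/\tau)$ dense QR factorizations. By (a), no further strengthening is possible for the sorted rule, up to constants.

## 6 Proposed Method: Perturbed Sorting

The slow example stays sorted at every step, and its coupled columns have nearly equal Rayleigh quotients. We perturb the sorting keys to separate such columns.

> **Algorithm 2: Perturbed sorting**
>
> 1. Set $B=B_i/\|B_i\|_F$, $x_j=\sum_lB_{jl}^2$ and $\sigma=\frac12\|\operatorname{off}(B)\|_F^2$.
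> 2. For $\zeta\in\{\pm1\}^m$, let $w_j=\log x_j+\sigma\zeta_j$ and
> $$\mathcal G(\zeta)=\sum_{j<l}|w_j-w_l|B_{jl}^2-\sum_jx_j\big(e^{\sigma\zeta_j}-1-\sigma\zeta_j\big).$$
> 3. Fix $\zeta_1,\dots,\zeta_m$ in turn, each time maximizing the average of $\mathcal G$ over the remaining signs.
> 4. Return the permutation that sorts $w$ in decreasing order.

Each term of $\mathcal G$ involves at most two signs. The rule therefore costs $O(m^2)$ operations given $B_i$, which the residual test already forms.

**Theorem 6.1 (Dimension-Free Refresh).** *For every $m$, $A\succ0$, $\hat Q$ and $\tau\in(0,1)$, Algorithm 1 with perturbed sorting reaches $\mathcal E_1\le\tau$ within $2\lceil18(1+\log\kappa)/\tau^2\rceil$ steps.*

The proof is in Appendix E. Since $\kappa\le1+\|L_t\|_2/\epsilon$, the damping enters only logarithmically.

## 7 Comparison with Reported Measurements

The table compares Theorem 5.1 with the median residuals in Appendix I of Nam and Ahn (2026).

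| QR steps $k$ | 2 | 4 | 8 |
|---|---|---|---|
| $\gamma(1/k)$ | 0.463 | 0.228 | 0.114 |
| ViT states, threshold $0.1$ | 0.451 | 0.230 | 0.098 |
| ViT states, threshold $0.25$ | 0.360 | 0.125 | 0.060 |

The first set of measurements is close to the formula, which has no fitted parameter. The second lies below it. This is consistent with their cold-start interpretation, although our theorem makes no prediction about those particular matrices.

## 8 Conclusion

After one optimal reordering, $k$ QR steps have worst-case error exactly $\gamma(s/k)$ for $0<|s|<k$, with or without shifts. Sorting can lose a factor of order $m$ against this benchmark. Perturbed sorting removes the dependence on dimension for the residual, at the cost of a factor $O((1+\log\kappa)/\tau)$.

# Supplementary

## A Limitations and Future Works

- **Computing the best order.** Theorem 5.1(a) is an existence result. We have no efficient sampler for its $\Pi$ and $D$.
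- **Repeated reordering.** The exact constant is proved for one reordering. For unshifted rules that reorder at every step, our lower bound is $\Omega(1/\tau)$ steps with a smaller constant.
- **Scope.** The results concern one refresh of a fixed factor and give no regret bound. The matrices in Theorem 5.1(b) have large dimension and condition number. We ran no experiments, and the constants in Theorem 6.1 are too large to imply a speedup over the EVD.

## B Technical Lemmas

The first three lemmas are known results.

**Lemma B.1 (Determinantal measures).** *For $0\preceq K\preceq\mathbf I$, let $\mathbb P^K$ be the law of a random set $S\subseteq\{1,\dots,m\}$ with $\mathbb P(J\subseteq S)=\det K_{JJ}$ for all $J$.*

*(i) For $M\succeq0$, the law $\mathbb P(S)=\det M_{SS}/\det(\mathbf I+M)$ is $\mathbb P^K$ with $K=M(\mathbf I+M)^{-1}$ (Kulesza and Taskar, 2012).*

*(ii) If $K\preceq K'$ commute, then $S\sim\mathbb P^K$ and $S'\sim\mathbb P^{K'}$ can be coupled so that $S\subseteq S'$ (Lyons, 2003, Section 8, with Strassen's theorem).*

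**Lemma B.2 (Concentration; Meckes, 2019, Chapter 5).** *Let $m\ge3$, and let $F:SO(m)\to\mathbb R$ be $1$-Lipschitz for the geodesic distance induced by the Frobenius norm. Under Haar measure, $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-cmt^2}$ for a universal $c>0$.*

**Lemma B.3 (Araki and Yamagami, 1981).** *With $|X|=(X^\top X)^{1/2}$, all square $X,Y$ satisfy $\||X|-|Y|\|_F\le\sqrt2\|X-Y\|_F$.*

**Lemma B.4 (Logistic law).** *Let $\mathbb P(Z>z)=1/(1+e^z)$. Then $\mathbb Ee^{\theta Z}=\pi\theta/\sin\pi\theta$ for $0<|\theta|<1$. For each $c\in[0,1]$ there is $W$, independent of $Z$, such that $cZ+W$ has the law of $Z$.*

*Proof.* The first claim is the Beta integral $\Gamma(1+\theta)\Gamma(1-\theta)$. The characteristic function of $Z$ is $\prod_{i\ge1}(1+t^2/i^2)^{-1}$. Dividing by that of $cZ$ gives

$$\prod_{i\ge1}\Big(c^2+\frac{1-c^2}{1+t^2/i^2}\Big).$$

Each factor is a characteristic function and the product is continuous, so the product is one too. ∎

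**Lemma B.5 (Flux through a cut).** *Let $B=\Omega R\succ0$ be a QR factorization, and let $B_+=\Omega^\top B\Omega$. For $1\le j<m$,*

$$\text{(i)}\ \sum_{i\le j}(B_+-B)_{ii}\ge\sum_{l>j}\frac{B_{jl}^2}{B_{jj}},\qquad\text{(ii)}\ \sum_{i\le j}(B_+^2-B^2)_{ii}\ge\sum_{i\le j<l}B_{il}^2.$$

*Proof.* Partition all matrices into blocks after index $j$, and write $B_{[11]},B_{[12]},\dots$ for the blocks. We have $B_+=RBR^{-1}$, $B^2=R^\top R$ and $B_+^2=RR^\top$.

(i) Take Cholesky factorizations $B=CC^\top$ and $C^\top C=\tilde C\tilde C^\top$. Then $B^2=(C\tilde C)(C\tilde C)^\top$, so $R=(C\tilde C)^\top$ and $B_+=\tilde C^\top\tilde C$. The left side of (i) therefore equals $\|C_{[21]}\|_F^2+\|\tilde C_{[21]}\|_F^2$. Its first term is $\operatorname{Tr}(B_{[21]}B_{[11]}^{-1}B_{[12]})$. Cauchy–Schwarz gives $v^\top B_{[11]}^{-1}v\ge v_j^2/B_{jj}$, which we apply to each column of $B_{[12]}$.

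(ii) The left side equals $\|R_{[12]}\|_F^2$. Apply Lemma B.3 to $R$ and its block-diagonal part $Y$. Since $|R|=B$ and $|Y|$ is block diagonal, $2\|B_{[12]}\|_F^2\le2\|R_{[12]}\|_F^2$. ∎

In Algorithm 1, $B_{i+1}$ is the matrix $B_+$ obtained from $B=\Pi_i^\top B_i\Pi_i$.

**Lemma B.6.** *Let $\Gamma>0$. If $0\le\Psi_i\le\Gamma a_i$ and $\Psi_i-\Psi_{i+1}\ge a_i^2$ for all $i\ge0$, then $\min_{i<2k}a_i\le\Gamma/k$ for all $k\ge1$.*

*Proof.* We have $\Psi_{i+1}\le\Psi_i-\Psi_i^2/\Gamma^2$. Thus $1/\Psi_i$ grows by at least $\Gamma^{-2}$ per step while it is finite, and $\Psi_k\le\Gamma^2/k$. Finally, $\sum_{i=k}^{2k-1}a_i^2\le\Psi_k$. ∎

## C Proof of Exact Refresh Error (Theorem 5.1)

Throughout, $Z$ is standard logistic, $\theta=s/(2k)\in(-\frac12,\frac12)$, and $\gamma=\gamma(s/k)$.

**Lemma C.1 (Logistic levels).** *Let $M$ be invertible. There are a random permutation $\Pi$ and random reals $\nu_1\ge\dots\ge\nu_m$ such that the columns $q_j$ of $\operatorname{qr}(M\Pi)$ satisfy*

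$$\mathbb E\sum_jg(\nu_j)\,q_jq_j^\top=\mathbb E\,g\big(\log(MM^\top)+Z\mathbf I\big)\tag{2}$$

*for every measurable $g\ge0$ for which the right side is finite.*

*Proof.* **Step 1 (One level).** Fix $\nu\in\mathbb R$ and put $t=e^{-\nu}$. Let $M_S$ consist of the columns indexed by $S$, and let $P_S$ project onto their span. Let $\mathcal D_\nu$ be the law with $\mathbb P(S)\propto t^{|S|}\det(M_S^\top M_S)$. Expansion in principal minors gives

$$\det(\mathbf I+tM^\top XM)=\sum_St^{|S|}\det(M_S^\top XM_S).$$

Differentiating the logarithm at $X=\mathbf I$ yields

$$\mathbb E_{\mathcal D_\nu}P_S=tMM^\top(\mathbf I+tMM^\top)^{-1}.\tag{3}$$

**Step 2 (All levels).** By Lemma B.1(i), $\mathcal D_\nu$ has kernel $K_\nu=tM^\top M(\mathbf I+tM^\top M)^{-1}$. These kernels commute and decrease in $\nu$. On the grid $2^{-r}\mathbb Z\cap[-r,r]$, glue the couplings of Lemma B.1(ii) to obtain nested sets $S_\nu\sim\mathcal D_\nu$. Let $\xi_j^{(r)}$ be the largest grid point with $j\in S_\nu$, or $-\infty$ if there is none.

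By compactness, a subsequence of $\xi^{(r)}$ converges in law to some $\xi\in[-\infty,\infty]^m$. The tail function of $\xi_j$ is $\nu\mapsto(K_\nu)_{jj}$, which decreases continuously from $1$ to $0$. Hence $\xi_j$ is finite and has no atoms. The events that specify $\{j:\xi_j>\nu\}$ are therefore continuity sets, and this random set has law $\mathcal D_\nu$ for every dyadic $\nu$.

**Step 3 (Sorting).** Let $\Pi$ sort $\xi$ in decreasing order, breaking ties by index, and let $\nu_j$ be the sorted values. Gram–Schmidt preserves the spans of initial segments, so $\sum_{j:\nu_j>\nu}q_jq_j^\top=P_{\{j:\xi_j>\nu\}}$. Since $\mathbb P(y+Z>\nu)=te^y/(1+te^y)$, equation (3) is (2) for $g=\mathbf 1_{(\nu,\infty)}$. Two finite matrix-valued measures that agree on dyadic half-lines are equal. ∎

### C.1 Upper bound

Apply Lemma C.1 to $M=A^k\hat Q$, for which $MM^\top=A^{2k}$. Set $D_{jj}=\cos(\pi\theta)e^{\theta\nu_j}$ and $\hat P=QDQ^\top$. By (2) and Lemma B.4,

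$$\mathbb E\hat P=\pi\theta\cot(\pi\theta)A^s,\qquad\mathbb E\hat P^2=\cos^2(\pi\theta)\frac{2\pi\theta}{\sin2\pi\theta}A^{2s}=\pi\theta\cot(\pi\theta)A^{2s}.$$

Expanding $(\hat P-A^s)^2$ gives (1). Taking traces gives $\mathbb E\,\mathcal E_s(Q)^2\le\gamma^2$. ∎

### C.2 Lower bound

We first treat the monomials $\phi(\lambda)=\lambda^\ell$ with $0\le\ell\le k$.

Fix $T>0$. For each $m$, choose $\mu_1,\dots,\mu_m\in[0,T]$ whose empirical law converges, as $m\to\infty$, to the law on $[0,T]$ with density proportional to $e^{-2s\mu}$. Take $A=\Lambda:=\operatorname{diag}(e^{\mu_a})$. Constants $C$ depend only on $k,s,T$.

For orthogonal $U$, write $\Lambda^\ell U=QR$ and $d_j(U)=q_j^\top\Lambda^sq_j$. Let $\bar d=\mathbb E\,d(U)$ for Haar $U$.

**Step 1 (All orders give nearly the same diagonal).** Along a smooth path $U(t)$,

$$Q^\top\Lambda^\ell\dot UR^{-1}=Q^\top\dot Q+\dot RR^{-1}.$$

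The two terms on the right are skew-symmetric and upper triangular, respectively. Comparing strictly lower parts gives $\|\dot Q\|_F\le\sqrt2e^{kT}\|\dot U\|_F$. Thus $d$ is $C$-Lipschitz as a map into Euclidean $\mathbb R^m$. It is invariant under column sign changes, so it has the same law on $O(m)$ and $SO(m)$.

Lemma B.2 gives $\operatorname{Var}d_j\le C/m$, hence $\mathbb E\|d-\bar d\|_2\le C$. Apply the lemma again to $\|d-\bar d\|_2$, and take a union bound over the $(k+1)\,m!$ pairs $(\ell,\Pi)$. This yields one orthogonal $\hat Q$ such that

$$\|d(\hat Q\Pi)-\bar d\|_2\le C\sqrt{\log m}\qquad\text{for all }\ell\text{ and }\Pi.\tag{4}$$

**Step 2 (The mean diagonal varies slowly).** Let $U$ be Haar and $j<l$. Project column $l$ of $\Lambda^\ell U$ orthogonally to the first $j-1$ columns. The result is

$$v=R_{ll}q_l+\sum_{i=j}^{l-1}R_{il}q_i.$$

Exchanging columns $j$ and $l$ shows that $v^\top\Lambda^sv/\|v\|_2^2$ has mean $\bar d_j$. Since $R_{ll}\ge1$, this quotient differs from $d_l$ by at most $C(\sum_{i=j}^{l-1}R_{il}^2)^{1/2}$. Given the first $i$ columns, the others are exchangeable, so $\mathbb ER_{il}^2\le e^{2kT}/(m-i)$. Therefore

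$$|\bar d_j-\bar d_l|^2\le C\,\frac{l-j}{m-l+1}.\tag{5}$$

**Step 3 (The diagonal is nearly a function of the level).** Apply Lemma C.1 to $M=\Lambda^\ell\hat Q$. From now on, expectations refer to its random $\Pi$ and levels. Let $n(\nu)=\#\{j:\nu_j>\nu\}$ and $\bar n(\nu)=\operatorname{Tr}K_\nu$. For dyadic $\nu$, the variable $n(\nu)$ has mean $\bar n(\nu)$ and variance $\operatorname{Tr}(K_\nu-K_\nu^2)\le m/4$.

Both functions are monotone, and $\bar n$ decreases continuously from $m$ to $0$. Compare them at $J$ dyadic points that divide the range of $\bar n$ into pieces of length at most $m/J$. This gives

$$\mathbb E\sup_\nu|n(\nu)-\bar n(\nu)|\le m/J+J\sqrt m/2,$$

which is $o(m)$ for $J=\lceil m^{1/4}\rceil$. Since $n(\nu_j)<j\le n(\nu_j-)$, we obtain $\mathbb E\max_j|j-\bar n(\nu_j)|=o(m)$.

Define the deterministic function $g(\nu)=\bar d_{\lceil\bar n(\nu)\rceil}\in[0,C]$. Use (5) for $j\le(1-\alpha)m$ and boundedness for the other indices, and then let $\alpha\to0$. This gives $\mathbb E\sum_j(\bar d_j-g(\nu_j))^2=o(m)$. By (4), the same holds with $d_j(\hat Q\Pi)$ in place of $\bar d_j$.

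For $Q=\operatorname{qr}(M\Pi)$, Pythagoras gives

$$\Big\|\Lambda^s-\sum_jg(\nu_j)q_jq_j^\top\Big\|_F^2=\|\operatorname{off}(Q^\top\Lambda^sQ)\|_F^2+\sum_j(d_j-g(\nu_j))^2.$$

The first term on the right equals $\|\Lambda^s\|_F^2-\|d\|_2^2$. By (4), it varies by only $O(\sqrt{m\log m})$ over all orders. Take expectations and apply (2) to $g$ and $g^2$. Uniformly over **every** order,

$$\|\operatorname{off}(Q^\top\Lambda^sQ)\|_F^2\ge\sum_a\mathbb E\big(e^{s\mu_a}-g(2\ell\mu_a+Z)\big)^2-o(m).\tag{6}$$

**Step 4 (The estimation bound).** The logistic density $\omega$ has an integrable derivative and $g$ is bounded. The summand in (6) is therefore a $C$-Lipschitz function of $\mu_a$, uniformly in $m$, and we may replace the empirical law by its limit. Dividing by $\sum_ae^{2s\mu_a}$ gives

$$\mathcal E_s(Q)^2\ge\frac1T\int_0^T\mathbb E\big(1-e^{-s\mu}g(2\ell\mu+Z)\big)^2d\mu-o(1).$$

By Lemma B.4, $2\ell\mu+Z$ has the law of $(\ell/k)(2k\mu+Z)+W$. After conditioning on $W$, it suffices to bound the integral term for $\ell=k$ and an arbitrary measurable $g$.

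Substitute $\nu=2k\mu+z$, so that $e^{-s\mu}=e^{-\theta\nu}e^{\theta z}$. For $0<b<kT$, keep only $|z|\le b$ and $b\le\nu\le2kT-b$. The integral term is at least

$$\Big(1-\frac b{kT}\Big)\min_{c\in\mathbb R}\int_{-b}^b(1-ce^{\theta z})^2\omega(z)\,dz.$$

As $b\to\infty$, the minimum tends to $1-(\mathbb Ee^{\theta Z})^2/\mathbb Ee^{2\theta Z}=\gamma^2$. Given $\alpha>0$, choose $b$, then $T$, then $m$ large. We obtain a pair $(\Lambda,\hat Q)$ with

$$\mathcal E_s\big(\operatorname{qr}(\Lambda^\ell\hat Q\Pi)\big)^2\ge\gamma^2-\alpha\qquad\text{for all }\Pi\text{ and }0\le\ell\le k.\tag{7}$$

**Step 5 (Shifts).** Fix this pair, an integer $J$, and a large $\Theta$. Put $V=\max_{1\le i\le J}\Theta^{2si}$. Let $A$ be block diagonal, with $\lceil V\Theta^{-2si}\rceil$ copies of $\Theta^i\Lambda$ for each $i=1,\dots,J$. Use $\hat Q$ as the stale basis in every block. Each scale $i$ carries at most a fraction $2/J$ of $\|A^s\|_F^2$.

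Gram–Schmidt acts separately on the blocks, in the orders induced by $\Pi$. Hence $\mathcal E_s^2$ is the average of the blockwise values, weighted by their shares of $\|A^s\|_F^2$.

For at most $k$ scales does $\phi$ have a root with modulus in $(\Theta^{i-1/2},\Theta^{i+1/2}]$. At any other scale, let $\ell$ count the roots of smaller modulus. Factoring $\phi$ shows that $\phi(\Theta^i\Lambda)$ is a nonzero real multiple of $\Lambda^\ell+O(\Theta^{-1/2})$, uniformly in $\phi$. By continuity and (7), such a block has squared error at least $\gamma^2-2\alpha$ once $\Theta$ is large. Thus $\mathcal E_s^2\ge(1-2k/J)(\gamma^2-2\alpha)$. Taking $\alpha$ small and $J$ large proves (b). ∎

## D Proof of the Cost of Sorting (Theorem 5.2)

### D.1 Upper bound

Normalize $\|A\|_F=1$, and let $\lambda$ be the vector of eigenvalues. For a positive vector $x$ with decreasing rearrangement $x^\downarrow$, put

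$$\Phi(x)=\sum_j(m+1-j)(x^\downarrow_j)^2.$$

This is the maximum of the same sum over all rearrangements, so it is convex and symmetric.

Let $B$ be the current sorted matrix, $d$ its diagonal, and $r=\|\operatorname{off}(B)\|_F$. Set $\Psi=\Phi(\lambda)-\Phi(d)$. Since $\lambda$ majorizes $d$, we have $\Psi\ge0$. The Hoffman–Wielandt inequality gives $\|\lambda^\downarrow-d\|_2\le r$, so

$$\Psi\le m\|\lambda^\downarrow-d\|_2\|\lambda^\downarrow+d\|_2\le2mr.$$

Let $d^+$ be the next diagonal and $w_j=(m+1-j)d_j$. Then $w_j-w_{j+1}\ge d_j$. The trace is preserved, so summation by parts and Lemma B.5(i) give

$$\Phi(d^+)-\Phi(d)\ge2\sum_jw_j(d_j^+-d_j)\ge2\sum_{j<m}d_j\sum_{l>j}\frac{B_{jl}^2}{d_j}=r^2.$$

Apply Lemma B.6 with $a_i=\mathcal E_1(Q_i)$ and $\Gamma=2m$. ∎

### D.2 Lower bound

Put $N=m-1$, $z=5\tau$, $\delta=z/|s|$ and $h=\delta/N$. Then $z\le\delta\le\frac12$.

**Step 1 (Construction).** For a $2\times2$ matrix $g$, let $\mathrm S(g)$ be the restriction of $g^{\otimes N}$ to symmetric tensors. Use the orthonormal basis $f_0,\dots,f_N$, where $f_j$ is the normalized sum of the basis tensors with $j$ factors $e_2$. The map $\mathrm S$ preserves products, transposes, and upper triangularity with positive diagonal. It therefore commutes with a QR step. Define

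$$g(\vartheta)=\exp\left(h\begin{bmatrix}\cos\vartheta&\sin\vartheta\\\sin\vartheta&-\cos\vartheta\end{bmatrix}\right),\qquad A(\vartheta)=\mathrm S(g(\vartheta)).$$

Take $A=A(\pi/3)$ and $\hat Q=\mathbf I_m$, which is the sorted eigenbasis of the stale factor $A(0)$. The eigenvalues are $e^{\delta t_j}$ with $t_j=1-2j/N$. Thus $\kappa\le e$, and choosing $D=\mathbf I_m$ gives $\mathcal E_s(\hat Q)\le e^z-1\le7\tau$.

The top eigenvector of $g(\vartheta)$ makes angle $\vartheta/2$ with $e_1$, and the eigenvalue ratio is $e^{2h}$. A plain step therefore maps $A(\vartheta)$ to $A(\vartheta^+)$, where

$$\tan(\vartheta^+/2)=e^{-2h}\tan(\vartheta/2).\tag{8}$$

For $k\le|s|N/(14\tau)$,

$$2hk\le\tfrac57<\log\frac{\tan(\pi/6)}{\tan(\pi/12)},$$

so the angle stays in $[\pi/6,\pi/3]$.

**Step 2 (Sorting changes nothing).** Write $g(\vartheta)=\begin{bmatrix}a&b\\b&c\end{bmatrix}$ and $\rho=b^2/(ac)$. Since $ac=1+b^2$, we have $\rho\le\tanh^2h\le h^2$. Counting tensor entries gives

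$$A(\vartheta)_{jj}=a^{N-j}c^jF_j,\qquad F_j=\sum_{i\ge0}\binom{N-j}{i}\binom ji\rho^i\ge1.$$

By Pascal's rule,

$$F_{j+1}-F_j\le\sum_{i\ge1}\binom{N-j}{i}\binom j{i-1}\rho^i\le N\rho\,e^{N^2\rho}\le h\delta e^{\delta^2}<0.65h.$$

For $0<\vartheta\le\pi/3$, we also have $a/c-1=2\sinh h\cos\vartheta/c\ge\tanh h>0.9h$. Hence $F_{j+1}/F_j<a/c$, and the diagonal is strictly decreasing. The sorted and plain rules coincide.

**Step 3 (The error stays large).** Let $J_z=\operatorname{diag}(Nt_j)$ and $J_x$ be the derivatives of $\mathrm S$ at the identity in the directions $\operatorname{diag}(1,-1)$ and $\begin{bmatrix}0&1\\1&0\end{bmatrix}$. The matrix $J_x$ has zero diagonal and is orthogonally similar to $J_z$. If $\Omega$ is the image under $\mathrm S$ of the rotation by $\vartheta/2$, then

$$A(\vartheta)=\Omega e^{hJ_z}\Omega^\top,\qquad\Omega^\top J_x\Omega=\sin\vartheta\,J_z+\cos\vartheta\,J_x.$$

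The $t_j$ are symmetric about zero, so

$$|\langle A(\vartheta)^s,J_x\rangle|=N\sin\vartheta\sum_jt_j\sinh(zt_j)\ge Nz\sin\vartheta\sum_jt_j^2.$$

Moreover, $\|J_x\|_F^2=N^2\sum_jt_j^2$, $\sum_jt_j^2\ge m/3$ and $\|A^s\|_F^2\le m\cosh1$. Whenever $\sin\vartheta\ge\frac12$, Cauchy–Schwarz gives

$$\mathcal E_s\ge\frac{z\sin\vartheta}{\sqrt{3\cosh1}}>\frac z5=\tau.$$

Finally, let $m=2$. Swapping the columns replaces $\vartheta$ by $\pi-\vartheta$, which preserves $|\log\tan(\vartheta/2)|$. By (8), this quantity grows by at most $2h$ per step under any order rule. So $\sin\vartheta\ge\frac12$ over the same range of $k$. ∎

## E Proof of Dimension-Free Refresh (Theorem 6.1)

Normalize $\|A\|_F=1$, so that $x_j=(B^2)_{jj}$ sums to one. Let $r=\|\operatorname{off}(B)\|_F$ and $H(x)=\sum_jx_j\log x_j$.

**Step 1 (The chosen signs).** For uniform independent signs, symmetry and convexity give $\mathbb E|w_j-w_l|\ge\sigma\,\mathbb E|\zeta_j-\zeta_l|=\sigma$. Also $\sum_{j<l}B_{jl}^2=\sigma=r^2/2\le\frac12$. Hence

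$$\mathbb E\,\mathcal G\ge\sigma^2-(\cosh\sigma-1)\ge r^4/9.$$

The conditional average never decreases in Algorithm 2, so its signs satisfy $\mathcal G(\zeta)\ge r^4/9$.

**Step 2 (Progress).** Relabel so that $w$ is decreasing, and let $x^+$ be the diagonal of $B_+^2$. Summation by parts and Lemma B.5(ii) give

$$\sum_jw_j(x_j^+-x_j)\ge\sum_{j<l}(w_j-w_l)B_{jl}^2.$$

Apply $y\log y\ge yw+y-e^w$ with $y=x_j^+$ and $w=w_j$, and sum over $j$. Since $e^{w_j}=x_je^{\sigma\zeta_j}$, this yields

$$H(x^+)-H(x)\ge\mathcal G(\zeta)\ge r^4/9.$$

**Step 3 (Remaining potential).** Let $u_a$ be orthonormal eigenvectors of $B$, with eigenvalues $\lambda_a$. Put $\rho_{aj}=(u_a)_j^2$ and $d_j=B_{jj}$. The matrix $\rho$ is doubly stochastic and $x_j=\sum_a\rho_{aj}\lambda_a^2$. Jensen's inequality gives

$$\mathcal C:=\sum_a\lambda_a^2\log\lambda_a^2-H(x)\ge0.$$

The scalar inequality of Step 2, now with $y=x_j$ and $w=\log d_j^2$, gives

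$$\mathcal C\le\sum_{a,j}\rho_{aj}\,d_j^2\,\psi(\lambda_a/d_j),\qquad\psi(t)=2t^2\log t-t^2+1.$$

Here $\psi(1)=\psi'(1)=0$, and $\psi''(t)=4+4\log t\le4(1+\log\kappa)$ on $(0,\kappa]$. Therefore

$$\mathcal C\le2(1+\log\kappa)\sum_{a,j}\rho_{aj}(\lambda_a-d_j)^2=2(1+\log\kappa)\,r^2.$$

Apply Lemma B.6 with $\Psi=9\mathcal C$, $a_i=\mathcal E_1(Q_i)^2$ and $\Gamma=18(1+\log\kappa)$. ∎
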